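# Optimistic Online Caching with Untimed Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender tells a cache what its users will request, but not which of them will request next. Existing optimistic policies need both pieces of information, and their regret bounds grow as $\sqrt T$ as soon as two correctly predicted requests can swap places. We determine the cost of the missing order when each recommendation may be followed at any time within $W$ slots. For hit maximization on any bipartite network, correct recommendations give regret that is independent of the horizon and of the library. Its optimal exponential growth rate is $(1+1/\kappa)^W$, where $\kappa$ is the least storage that a user can reach. Our policy also adapts to wrong and missing recommendations, and always retains $O(\sqrt T)$ regret. With time-varying utilities, and for prediction with expert advice in general, the minimax regret is still bounded but is doubly exponential, $\exp\big((3/2)^{W+O(\log W)}\big)$. We find its exact exponent in $T$ throughout the critical range $W=\Theta(\log\log T)$.

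## I. Introduction

**Motivation.** Against adversarial requests, a cache of size $C$ has minimax regret $\Theta(\sqrt{CT})$ [5], [6]. Mhaisen, Iosifidis and Leith [1] proposed to reduce it by treating content recommendations as predictions in optimistic learning [7]. Their bound scales with $(\sum_t\|c_t-\tilde c_t\|^2)^{1/2}$, where $c_t$ encodes the request of slot $t$ and $\tilde c_t$ is its prediction. Later work extended this approach [2], including to uncoded files [3] and batched requests [4]. A matching lower bound in this error measure appears in [3].

All these results compare a prediction with the request of one particular slot. A recommendation carries no such time stamp. Suppose that every two slots, two users are recommended different files and both comply, in random order. No recommendation is wrong. Yet every next-slot predictor has expected squared error at least $1/2$ in every other slot, so the existing bounds are of order $\sqrt T$. This leaves a basic question open: *how much are recommendations worth if they reveal what will be requested, but not when?*

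The closest model we know is that of bounded-delay predictions with outliers, which Henzinger et al. [11] use to study the running time of dynamic data structures. Paging with predicted arrival times [12] also allows timing errors, but concerns the competitive ratio of demand paging. In online learning, reordering has been studied when the learner chooses the order [13] and when the order is uniformly random [14]. Here an adversary chooses it. To our knowledge, no regret bound exploiting such predictions was known.

**Contributions.** We let a recommendation remain valid for $W$ slots. The only errors we count are requests that were not announced and recommendations that were not followed.

- We give a policy for every bipartite network, coded or uncoded (Theorem 1). Without errors, its regret is independent of $T$ and of the library size, and it eventually saves a fixed fraction of the benchmark's misses. Timing uncertainty up to the cache size costs only constant factors and an additive storage term.
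- We prove a lower bound with the same dependence on the window and on both kinds of errors (Theorem 2). It identifies the growth rate $(1+1/\kappa)^W$ on every network. For one cache it is tight up to a factor $O(1+W/C)$.
- We treat arbitrary bounded utilities, including the time-varying weights of [1] (Theorems 3 and 4). Every fixed window gives bounded regret. The regret becomes polynomial in $T$ exactly when $W/\ln\ln T$ exceeds $1/\ln(3/2)$, and we compute its exponent.

Our policies place a small stake on each recommendation and raise it while they wait, as in the classical gambler's martingale. The winnings pay for the learning cost of a standard algorithm. Using side information to pay this cost is familiar from work on hints and probes [8]–[10], and our base update in Section III is Component Hedge [15]. The new ingredients are an exchange inequality for caching networks, the two staking schedules, and the adversaries showing that their growth rates are optimal.

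## II. System Model and Problem Statement

### A. Model Preliminaries

**Network.** We use the bipartite model of [1]. The library has $N$ files of unit size, and cache $j$ has integer capacity $C_j\ge1$. Location $i$ reaches a nonempty set $\mathcal J_i$ of caches. Locations that reach the same caches may be merged. Put
$$\kappa_i=\sum_{j\in\mathcal J_i}C_j,\qquad \kappa=\min_i\kappa_i,\qquad H=\sum_i\kappa_i .$$
For a single cache, $\kappa=H=C$.

**Caching.** A coded configuration is a vector $y$ with $y_{nj}\in[0,1]$ and $\sum_n y_{nj}\le C_j$. An uncoded configuration also has $y_{nj}\in\{0,1\}$. Sections III and IV hold in either model.

**Requests.** Each slot has one request $q_t$ from the set $\mathcal Q$ of file-location pairs. With optimal routing, the miss of $q=(n,i)$ is
$$\ell_q(y)=\max\Big\{0,\;1-\sum_{j\in\mathcal J_i}y_{nj}\Big\}.$$

**Recommendations.** A recommendation is a predicted request. Any finite number of them, possibly repeated, may be issued at the start of a slot. Fix a window $W\ge1$. A recommendation issued in slot $s$ is *live* in slots $s,\dots,s+W-1$ until it is consumed. If it is not consumed, it *expires*.

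In slot $t$, the policy sees the new recommendations and chooses $y_t$. Then $q_t$ arrives and *consumes* the oldest live recommendation equal to it, with ties ordered at issue. If there is none, $q_t$ is *unannounced*.

Let $U_T$ count the unannounced requests in slots $1,\dots,T$. Let $X_T$ count the recommendations issued but not consumed in those slots. An instance is *exact* if $U_T=X_T=0$. These definitions place no restriction on the input. Next-slot prediction of a single request is the case $W=1$, with one recommendation per slot.

### B. Problem Statement

An instance is an arbitrary fixed sequence of recommendations and requests. The benchmark's misses and the policy's regret are
$$L_T^\star=\min_y\sum_{t=1}^T\ell_{q_t}(y),\qquad R_T=\sum_{t=1}^T\mathbb E\,\ell_{q_t}(y_t)-L_T^\star .$$
We seek the best possible dependence of $R_T$ on $W$, $U_T$ and $X_T$. Throughout, we write
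$$\gamma=1+1/\kappa,\qquad \Lambda=\gamma^W .$$

## III. Bipartite Caching with Untimed Recommendations

We work with the set of miss vectors that the network can guarantee:
$$\mathcal U=\{u\in\mathbb R^{\mathcal Q}:\ u\ge\mathbb E\,\ell(y)\text{ for some random configuration }y\}.$$
This set is closed and convex, and it contains $\mathbf 1$. It is preserved by raising coordinates and by truncating them at $1$. In the coded model $\ell$ is convex, so a deterministic $y$ suffices.

The following lemma says that favoring one request costs every other request only a $1/\kappa$ fraction of the gain.

**Lemma 1.** *If $u\in\mathcal U$ and $0\le b\le u$, then $\mathcal U$ contains the vector*
$$\hat u_q=u_q-b_q+\frac1\kappa\sum_{r\ne q}b_r,\qquad q\in\mathcal Q. \tag{1}$$

*Proof.* Let $d^q$ have entry $-\kappa$ at $q$ and entry $1$ elsewhere. We claim that if $v\in\mathcal U$ and $v_q>0$, then $v+\delta d^q\in\mathcal U$ for all small $\delta>0$.

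The claim implies the lemma. We have $\hat u-u=\kappa^{-1}\sum_q b_qd^q$. Take the largest $s\in[0,1]$ with $v=u+s(\hat u-u)\in\mathcal U$. If $s<1$, then $v_q\ge(1-s)u_q>0$ whenever $b_q>0$. The claim and convexity then allow a larger $s$, a contradiction.

To prove the claim, write $q=(n,i)$ and take $y$ with $\mathbb E\,\ell(y)\le v$. If $\mathbb E\,\ell_q(y)=0$, the same $y$ works. Otherwise we must lower the miss of $q$ by $\kappa\delta$ while raising no other miss by more than $\delta$.

*Uncoded model.* Some configuration of positive probability misses $q$. On a part of this event of probability $\kappa\delta$, write file $n$ into a uniformly random one of the $\kappa_i$ storage positions reachable from $i$. Any other request loses its serving position with conditional probability at most $1/\kappa$, as required.

*Coded model.* Take $y$ deterministic, and let $m_{n'}=\sum_{j\in\mathcal J_i}y_{n'j}$. Since $m_n<1$, it suffices to free $\kappa\delta$ space in $\mathcal J_i$ and give it to $n$. This is immediate if one of these caches is not full. Otherwise $\sum_{n'\ne n}m_{n'}>\kappa_i-1$, and one of three cases applies.

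1. If $\kappa_i\ge\kappa+1$, multiply the stored amounts of all files other than $n$ by $1-\delta$.
2. If every $m_{n'}\le1$, then at least $\kappa$ files other than $n$ have $m_{n'}>0$. Remove an amount $\delta$ of each from $\mathcal J_i$.
3. Suppose $\kappa_i=\kappa$ and some $m_{n'}>1$. Multiply all stored amounts by $1-\delta$, except those of $n$ in $\mathcal J_i$. Each miss rises by at most $\delta$. There is now at least $(\kappa-1)\delta$ free space in $\mathcal J_i$, and at least $\delta$ in every other cache. Remove a further $\delta$ of $n'$ from $\mathcal J_i$, and add $\delta$ of $n'$ to every other cache. This last step harms no location that reaches a cache outside $\mathcal J_i$. Every other location reaches exactly $\mathcal J_i$, by the minimality of $\kappa$, and still obtains all of $n'$ for small $\delta$. ∎

The policy has three parts.

**Phases.** Let $\hat X_t$ be the maximum, over $s\le t$, of the number of recommendations issued by slot $s$ and not consumed before slot $s$. The quantity
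$$G_t=\max\{H\Lambda^2,\ 1+U_{t-1}+(\Lambda-1)\hat X_t\}$$
is nondecreasing and is known before $q_t$ arrives. Slot $t$ belongs to phase $k$, where $k\ge1$ is the least integer with $\min\{t,G_t\}\le H4^k$. In this phase we use $\epsilon=2^{-k}$.

Slots of phase $k$ with $G_t\le H4^k$ are *staking slots*. They form an initial segment of the phase, and in them $\epsilon\Lambda\le1$.

**Base vector.** Each phase starts from $u_t=\mathbf 1$. After request $q_t$, multiply coordinate $q_t$ by $1-\epsilon$ to obtain $u'_t$, and set
$$u_{t+1}=\arg\min_{v\in\mathcal U}D(v\|u_t'),\qquad D(v\|u)=\sum_q\Big(v_q\ln\frac{v_q}{u_q}-v_q+u_q\Big). \tag{2}$$

**Stakes.** An *episode* of $q$ starts in any staking slot in which $q$ has a live recommendation and no running episode. It is attached to the oldest such recommendation. It ends when that recommendation is consumed or expires, or when the staking slots of the phase end. In the slot that comes $a$ slots after its start, where $0\le a<W$, we set
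$$b_{t,q}=\epsilon\gamma^a u_{t,q}. \tag{3}$$
Outside episodes, $b_{t,q}=0$. Thus $0\le b_t\le u_t$, and Lemma 1 applies.

> **Algorithm UBC (Untimed Bipartite Caching).** For $t=1,2,\dots$:
> 1. Receive the recommendations and compute the phase. If it is new, set $u_t=\mathbf 1$.
> 2. Compute $b_t$ from (3) and $\hat u_t$ from (1).
> 3. Choose $y_t$ with $\mathbb E\,\ell(y_t)\le\hat u_t$.
> 4. Serve $q_t$ and apply (2).

**Theorem 1.** *Let $G=H\Lambda^2+U_T+(\Lambda-1)X_T$. For every instance and every $T$, UBC satisfies*
$$R_T\le12\sqrt{H\min\{T,G\}}-\frac14\sqrt{\frac HG}\;L_T^\star .$$
*In particular, $R_T\le12H\Lambda-L_T^\star/(4\Lambda)$ on exact instances.*

*Proof.* Fix a phase $P$, truncated at $T$, with parameter $\epsilon=2^{-k}$. Let $u^\star$ be the miss vector of the benchmark, and put $L^\star(P)=\sum_{t\in P}u^\star_{q_t}$.

*Step 1: the base vector.* The function $D(\cdot\|u_t')$ is separable, and its $q$-th term is uniquely minimized at $u'_{t,q}$. The closure properties of $\mathcal U$ therefore give, inductively, $0<u'_t\le u_{t+1}\le\mathbf 1$. In particular, a coordinate decreases only after it is requested.

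The Pythagorean inequality for Bregman projections gives $D(u^\star\|u_{t+1})\le D(u^\star\|u_t')$. Hence
$$D(u^\star\|u_{t+1})-D(u^\star\|u_t)\le u^\star_{q_t}\ln\frac1{1-\epsilon}-\epsilon u_{t,q_t}.$$
Also $D(u^\star\|\mathbf 1)\le\sum_q(1-u^\star_q)\le H$. Summing over the phase yields
$$\epsilon\sum_{t\in P}u_{t,q_t}\le L^\star(P)\ln\frac1{1-\epsilon}+H. \tag{4}$$

*Step 2: the stakes.* The expected miss in slot $t$ is at most $u_{t,q_t}-\Gamma_t$, where
$$\Gamma_t=b_{t,q_t}-\frac1\kappa\sum_{q\ne q_t}b_{t,q}.$$
Split $\sum_t\Gamma_t$ by episodes. Suppose an episode ends by consumption in slot $t$, which is $a$ slots after its start. Its base coordinate has not decreased during the episode, so it contributes at least
$$\epsilon u_{t,q_t}\Big(\gamma^a-\frac1\kappa\sum_{a'<a}\gamma^{a'}\Big)=\epsilon u_{t,q_t}.$$
Every other episode contributes at least $-\epsilon(\Lambda-1)$.

Let $t'$ be the last staking slot of $P$, if there is one. Episodes of the second kind are attached to distinct recommendations that are not consumed by slot $t'$. There are therefore at most $\hat X_{t'}$ of them. Every announced request in a staking slot ends an episode of the first kind, and at most $1+U_{t'-1}$ requests in these slots are unannounced.

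We have $G_{t'}\le H4^k$, and every non-staking slot of $P$ has $t\le H4^k$. Consequently,
$$\sum_{t\in P}\Gamma_t\ge\epsilon\sum_{t\in P}u_{t,q_t}-\frac{2H}{\epsilon}. \tag{5}$$

*Step 3: summation.* Since $(1-\epsilon)\ln\frac1{1-\epsilon}\le\epsilon-\epsilon^2/2$, inequalities (4) and (5) bound the expected misses in $P$ by
$$(1-\epsilon/2)L^\star(P)+3H/\epsilon .$$
If $\bar k$ is the phase of slot $T$, it follows that
$$R_T\le6H2^{\bar k}-2^{-\bar k-1}L_T^\star .$$

At most $W$ of the recommendations live in any slot are ever consumed, so $\hat X_T\le X_T+W$. Bernoulli's inequality gives $W\le\kappa(\Lambda-1)$, and hence $1+(\Lambda-1)W\le H\Lambda^2$. Thus $H\le G_T\le G$.

If $T\ge H$, the definition of $\bar k$ gives $2^{\bar k}\le2\sqrt{\min\{T,G\}/H}$, which proves the theorem. If $T<H$, then directly $R_T\le T-L_T^\star\le\sqrt{HT}-L_T^\star$. ∎

**Discussion.** For one cache and $W\le C$, we have $\Lambda-1\le(e-1)W/C$, so
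$$R_T=O\Big(C+\sqrt{C\,U_T+W X_T}\Big).$$
Oldest-first consumption produces a maximum matching of recommendations to requests [17]. With one recommendation per slot, $U_T$ and $X_T$ are therefore at most the number of mispredicted slots. Up to constants and the additive $O(C)$, we recover the bound of [3] for such predictions. The new bound stays constant on exact instances where every slot is mispredicted.

In the coded model, each slot requires one convex projection and one linear program, both of polynomial size. For one uncoded cache, the fractional decision can be sampled as in [3]. We claim no efficient implementation for general uncoded networks.

The window can also be learned. Compute $G_t(W)$ for $W=\kappa,2\kappa,\dots$, and define the phases using the minimum. In phase $k$, stake with the least $W$ satisfying $G_t(W)\le H4^k$, ending all episodes when $W$ changes. Since $\gamma^\kappa\ge2$, at most $k$ windows are used, each on one interval. The term $2H/\epsilon$ in (5) becomes $(k+1)H/\epsilon$. Theorem 1 then holds for the best of these windows in hindsight, with its positive term multiplied by $O(\log(2G/H))$.

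## IV. The Cost of Unknown Timing

The window enters Theorem 1 twice, as an additive cost and as the weight of an unfollowed recommendation. Both occurrences are necessary.

**Theorem 2.** *There are absolute constants $c,c_0>0$ with the following property. Take any network with $N\ge2\kappa$ and any integers $U,X\ge0$. Put $G'=\kappa\Lambda^2+U+(\Lambda-1)X$, and assume $\min\{T,G'\}\ge c_0\kappa$. Then every policy has an instance with $U_T\le U$, $X_T\le X$ and*
$$R_T\ge\frac{c}{1+W/\kappa}\sqrt{\kappa\min\{T,G'\}} .$$

*Proof.* All requests come from one location with $\kappa_i=\kappa$. The hits offered to this location sum to at most $\kappa$ over the files, and any $\kappa$ files can be stored whole. Set
$$\nu=\Big\lceil\frac{\kappa^2}{\kappa+W}\Big\rceil,\qquad M=\kappa+\nu\le2\kappa,\qquad \Lambda'=(1-1/M)^{-W}.$$
We have $\ln(\Lambda/\Lambda')\le W(\nu-1)/\kappa^2\le1$ and $\Lambda'\ge\sqrt\Lambda$. Using the first fact when $\Lambda\ge2e$ and the second otherwise, we obtain
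$$\Lambda'\ge\Lambda/e,\qquad \Lambda'-1\ge(\Lambda-1)/6. \tag{6}$$

It suffices to construct a random instance with large expected regret. A short instance is padded with slots that recommend and request a file stored by the comparator. Padding changes neither error count and cannot reduce the regret.

Call a slot *free* if its request is a fresh uniform draw from $M$ fixed files. The policy's expected miss in a free slot is at least $\nu/M$. Following the pairing argument of [5], [6], form $\nu$ disjoint pairs of these files. The comparator omits the member of each pair with fewer free requests and stores the other $\kappa$ files.

Let $Z$ be the difference between the free-request counts of a pair. Each pair contributes at least $\frac12\mathbb E|Z|$ to the expected regret on free slots. With $hM$ free slots, for an integer $h\ge1$, we have $\mathbb EZ^2=2h$ and $\mathbb EZ^4\le14h^2$. Hölder's inequality gives
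$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac34\sqrt h. \tag{7}$$

We distinguish cases by the largest term of $G'$, breaking ties in favor of $\kappa\Lambda^2$. Each case gives regret at least $\nu\sqrt h/8$ with $h=\Omega(\min\{T,G'\}/\kappa)$, provided $c_0$ is large. This proves the theorem, because $\nu\ge\kappa/(1+W/\kappa)$.

*Case 1: $U$ is largest.* Take $h=\lfloor\min\{T,U\}/M\rfloor$, play $hM$ free slots without recommendations, and apply (7).

*Case 2: $(\Lambda-1)X$ is largest.* Since $\Lambda^2\ge4(\Lambda-1)$, we have $X>4\kappa\ge2M$. Take
$$h=\big\lfloor\min\{T,(\Lambda-1)X/144\}/M\big\rfloor .$$
Recommend all $M$ files, and renew each recommendation as soon as it is consumed or expires. Play $hM$ free slots, stopping early if the number of expirations exceeds $X/2$. At most $X/2+M\le X$ recommendations remain unconsumed.

Let $Y$ count the expirations in the unstopped process. Each recommendation expires with conditional probability at most $1/\Lambda'$, so $\mathbb EY\le(M+hM+\mathbb EY)/\Lambda'$. By (6), $\mathbb EY\le X/12$. An early stop therefore has probability at most $1/6$.

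Conditionally on an early stop, the omitted increments of $Z$ have a sum of mean absolute value at most $\sqrt{2h}$. The stopped difference thus has mean absolute value at least $(3/4-\sqrt2/6)\sqrt h\ge\sqrt h/2$. The regret is at least $\nu\sqrt h/4$.

*Case 3: $\kappa\Lambda^2$ is largest.* Take $h=\lfloor\min\{(\Lambda/704)^2,T/(4M)\}\rfloor$. For large $c_0$, we have $h\ge256$ and $W\ge\kappa\ln\Lambda\ge2M$.

In the first $M$ slots, recommend and request each file in turn. After every request, recommend its file again in the next slot. These renewals have distinct deadlines. In each later slot, if a recommendation is at its deadline, request its file and call the slot *forced*. Otherwise the slot is free. After $hM$ free slots, stop renewing and request the remaining recommendations, oldest first. Their deadlines are distinct, so the instance is exact.

A forced request comes exactly $W$ slots after the previous request for its file. Each other file has at most one opening or forced request in between. Hence at least $W-M$ of the intervening slots are free. A renewal therefore ends in a forced slot with conditional probability at most
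$$\pi=(1-1/M)^{W-M}\le4/\Lambda'\le11/\Lambda .$$

Let $F$ count the forced requests for one file. Since $W-M\ge M$, we have $F\le h$, and the instance has at most $2M+2hM\le T$ slots. Moreover, $\mathbb EF\le\pi(1+h+\mathbb EF)$, which gives $\mathbb EF\le4\pi h$.

Outside the free slots, the comparator's expected misses are at most $2+8\pi h$ per pair. By (7), the expected regret is at least
$$\nu\Big(\frac38\sqrt h-2-\frac{88h}{\Lambda}\Big)\ge\frac{\nu\sqrt h}{8}.\qquad∎$$

**Discussion.** Let $R^{\rm hit}(T,W)$ be the minimax regret on exact instances. For every fixed network with $N\ge2\kappa$, coded or uncoded, Theorems 1 and 2 give
$$\lim_{W\to\infty}\Big(\sup_T R^{\rm hit}(T,W)\Big)^{1/W}=1+\frac1\kappa .$$
For one cache, the bounds agree within $O(1+W/C)$ throughout the range of Theorem 2. A window of order $C$ preserves the optimistic rate. A window of order $C\log T$ can remove all but a logarithmic factor of the benefit.

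The saving of order $1/\Lambda$ is also optimal. Let $h\to\infty$ in the construction of Case 3, which is valid when $\Lambda>88$. Any policy has at least $\nu h$ expected misses, while the benchmark has at most $\nu(h+2+88h/\Lambda)$. A guarantee $R_T\le O(1)-\delta L_T^\star$ therefore requires $\delta\le88/\Lambda$.

## V. Caching with Time-Varying Utilities

The model of [1] also permits utility weights that change in every slot. We treat this within the general experts problem. There is a finite action set $\mathcal V$. Requests $f_t$ and recommendations $g$ are functions from $\mathcal V$ to $[0,1]$, and consumption is defined as before. The policy chooses a distribution $x_t$, and
$$R_T=\max_{v\in\mathcal V}\sum_t f_t(v)-\sum_t\langle x_t,f_t\rangle .$$
For weighted bipartite caching with weights in $[0,1]$, take $\mathcal V$ to be the vertices of the caching and routing polytope of [1]. A recommendation then includes its weights.

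A stake on a light recommendation can now lose heavily to another request, so geometric increases no longer recover the losses. We use a faster schedule. We also abandon a stake whenever a much heavier recommendation can absorb its debt.

Fix $p\ge2$ and define
$$\theta(p)=\frac{p-2}{2(p-1)},\qquad A_a=2\Big(1+\sum_{a'<a}A_{a'}\rho_{a'}\Big),\qquad \rho_a=(4WA_a)^{1/p}$$
for $0\le a<W$. Put $A=A_{W-1}$ and $K=2pW^2A$.

Since $A_{a+1}\le3A_a\rho_a$, the numbers $B_a=4\cdot3^pWA_a$ satisfy $B_{a+1}\le B_a^{1+1/p}$. Also $K\le B_{W-1}^2$. Therefore
$$\ln K\le2(1+1/p)^W\ln(8\cdot3^pW). \tag{8}$$

The *age* of a recommendation is the number of slots since its issue.

> **Algorithm UEW (Untimed Exponential Weights).** The parameters are $0<\eta\le1/K$ and $0<\epsilon\le2/K$. In slot $t$:
> 1. Let $\mu_t(v)\propto\exp(\eta\sum_{s<t}f_s(v))$. Let $\sigma_t(g)$ be the standard deviation of $g$ under $\mu_t$, and let $s_t$ be its maximum over live recommendations.
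> 2. Permanently *retire* a live $g$ of age $a$ if $s_t>\rho_a\sigma_t(g)$, or if more than $W$ recommendations are live. Retirement does not affect whether $g$ is live.
> 3. Give each live, unretired $g$ of age $a$ the stake $\beta_t(g)=\epsilon A_a\sigma_t(g)^{p-2}$, with $0^0=1$. All other stakes are zero.
> 4. Play $x_t(v)=\mu_t(v)\big[1+\sum_g\beta_t(g)\big(g(v)-\langle\mu_t,g\rangle\big)\big]$.

The stakes sum to at most $\epsilon WA\le1$, so $x_t$ is a distribution.

**Theorem 3.** *For $p=2$ and $\epsilon=2\eta$, UEW satisfies, on every instance,*
$$R_T\le\frac{\ln|\mathcal V|}{\eta}+\eta K(U_T+X_T).$$
*For any $p\ge2$, with $\epsilon=2/K$ and $\eta=T^{-\theta(p)}/K$, it satisfies, on exact instances,*
$$R_T\le(K\ln|\mathcal V|+1)\,T^{\theta(p)} .$$

*Proof.* The utility of $x_t$ is $\langle\mu_t,f_t\rangle+\Gamma_t$, where $\Gamma_t=\sum_g\beta_t(g)\operatorname{Cov}_{\mu_t}(g,f_t)$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
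$$\ln\langle\mu_t,e^{\eta f_t}\rangle\le\eta\langle\mu_t,f_t\rangle+\eta^2\sigma_t(f_t)^2 .$$
Summing over $t$ yields
$$R_T\le\frac{\ln|\mathcal V|}\eta+\eta\sum_t\sigma_t(f_t)^2-\sum_t\Gamma_t. \tag{9}$$

For $|s-t|<W$ we have $\mu_s\le e^{\eta W}\mu_t$, and hence $\sigma_s(g)^2\le e^{\eta W}\sigma_t(g)^2$. Let $V(g)\le1/4$ be the maximum of $\sigma_t(g)^p$ while $g$ is live. Since $\eta pW\le1$, throughout that time we have
$$V(g)/2\le\sigma_t(g)^p\le V(g).$$

Call a slot *dirty* if its request is unannounced, or if one of its live recommendations is not consumed by slot $T$. Any other slot has at most $W$ live recommendations and satisfies $\sigma_t(f_t)\le s_t$. Call a recommendation *clean* if it is never live in a dirty slot. Every clean recommendation is consumed.

Consider the contribution of a clean $g$ to $\sum_t\Gamma_t$. While it is unretired at age $a$, Cauchy–Schwarz bounds its loss in that slot by
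$$\epsilon A_a\sigma_t(g)^{p-1}s_t\le\epsilon A_a\rho_aV(g).$$
If it is consumed unretired at age $a$, it gains at least $\epsilon A_aV(g)/2$ in that slot. By the definition of $A_a$, its total contribution is at least $\epsilon V(g)$.

If it is retired at age $a$, its total contribution is at least $\epsilon V(g)-\epsilon A_aV(g)/2$. At retirement, some live $g'$ has $V(g')\ge\rho_a^pV(g)/2$. The contribution of $g$ is therefore at least
$$\epsilon V(g)-\frac{\epsilon V(g')}{4W}.$$
The retirement slot is not dirty, so $g$ and $g'$ are both consumed, fewer than $W$ slots apart. Each $g'$ is thus charged at most $2W$ times. Together, the clean recommendations contribute at least
$$\epsilon\sum_{g\text{ clean}}V(g)-\frac\epsilon2\sum_{g\text{ consumed}}V(g). \tag{10}$$

Let $\mathcal D$ be the set of slots at distance less than $W$ from a dirty slot. Then $|\mathcal D|\le3W(U_T+X_T)$. Recommendations that are not clean are live only in $\mathcal D$. At most $|\mathcal D|$ of them are consumed, and their stakes lose at most $\epsilon WA/4$ per slot. Every request outside $\mathcal D$ consumes a clean recommendation. Hence (10) gives
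$$\sum_t\Gamma_t\ge\frac\epsilon2\sum_t\sigma_t(f_t)^p-\epsilon|\mathcal D|\Big(\frac14+\frac{WA}4\Big)\ge\frac\epsilon2\sum_t\sigma_t(f_t)^p-\frac\epsilon2K(U_T+X_T).$$

Substitute this into (9). For $p=2$ the variance terms cancel, which proves the first bound and the case $p=2$ of the second.

For $p>2$, write $\theta=\theta(p)$. The expression $T^{-\theta}\sigma^2-\sigma^p$ is positive only when $\sigma^2<T^{-1/(p-1)}$. It is therefore at most $T^{-\theta-1/(p-1)}=T^{\theta-1}$. Summing over the $T$ slots proves the second bound. ∎

The doubly exponential growth in (8) is unavoidable, even for the smallest caching problem.

**Theorem 4.** *Consider two files, one cache of unit size, and request weights in $(0,1]$. Let $p\ge2$, and suppose $1\le\log_2T\le(1+1/p)^W/640$. Every policy has an exact instance, with at most two recommendations live at any time, on which*
$$R_T\ge\frac{T^{\theta(p)}}{1152}-2 .$$

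*Proof.* Encode a request by $\xi_t\in[-1,1]$, whose sign is the file and whose modulus is the weight. We may assume that the policy stores expected fractions $(1\pm x_t)/2$, with $x_t\in[-1,1]$. Then
$$2R_T=\Big|\sum_t\xi_t\Big|-\sum_tx_t\xi_t. \tag{11}$$

*Step 1: multipliers.* Put $a_0=\lceil2p\rceil+8$. For $a\ge1$, define
$$S_a=\prod_{1\le a'<a}\frac1{1+\lambda_{a'}},\qquad 
\lambda_a=\begin{cases}1/2,&a\le a_0,\\ \big(2^{a_0-a-2}/S_a\big)^{1/p},&a>a_0.\end{cases}$$
These choices give
$$2^{-p}+\sum_{a>a_0}S_a\lambda_a^p\le\frac12. \tag{12}$$

For $a>a_0$, let $z_a=p\log_2\lambda_a$. Then $z_{a_0+1}=a_0\log_2(3/2)-3\ge p+1$, and $z_{a+1}\ge z_a+z_a/p-1$. By induction, $z_a-p\ge(1+1/p)^{a-a_0-1}$.

Now $(1+1/p)^{a_0+2}\le e^2(3/2)^{11}<640$. The hypothesis therefore implies $W>a_0+2$ and
$$\log_2(1/S_{W-1})\ge z_{W-1}\ge(1+1/p)^W/640\ge\log_2T. \tag{13}$$

*Step 2: the instance.* Let $m=T^{-1/(2(p-1))}/48$. At most one recommendation, the *incumbent*, is carried from one slot to the next. In each slot $t<T$, proceed as follows.

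- If there is no incumbent, recommend $+m$ and $-m$, and request one of them by a fair coin.
- If the incumbent has weight $w$ and age $a$, put $w'=\max\{m,\lambda_aw\}$. If $a=W-1$ (a *deadline*) or $w'>1$ (an *overflow*), request the incumbent and call the slot *forced*.
- Otherwise recommend a challenger of weight $w'$ and opposite sign. Request the incumbent with probability $w'/(w+w')$, and the challenger with the remaining probability.

A recommendation left unconsumed is the incumbent of the next slot. In slot $T$, request the incumbent, or recommend and request $+m$ if there is none. Count this slot as forced too.

The instance is exact. In every unforced slot, $\xi_t$ has conditional mean zero and $|\xi_t|\ge m$.

*Step 3: forced slots are rare.* An incumbent survives age $a$ with probability at most $1/(1+\lambda_a)$. It therefore reaches age $a$ with conditional probability at most $S_a$.

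Let $w_k$ be the weight of the $k$-th distinct incumbent, with $w_k=0$ if there is none. Let $\alpha_k$ be its age when it is requested, and let $O_k$ indicate that it is requested because of an overflow. In every case,
$$w_{k+1}^p+O_k\le m^p+\lambda_{\alpha_k}^pw_k^p .$$
By (12),
$$\mathbb Ew_{k+1}^p+\mathbb EO_k\le m^p+\tfrac12\mathbb Ew_k^p .$$
Since $w_1=m$, induction gives $\mathbb Ew_k^p\le2m^p$ and $\mathbb EO_k\le2m^p$. There are at most $T$ incumbents. By (13), the number $F$ of forced slots satisfies
$$\mathbb EF\le1+TS_{W-1}+2Tm^p\le2+2Tm^p .$$

*Step 4: regret.* Let $Z$ be the sum of $\xi_t$ over the unforced slots. It is the terminal value of a martingale. Every forced slot before $T$ follows an unforced one, so at least $(T-1)/2\ge T/4$ slots are unforced.

Burkholder's inequality [16, Theorem 3.1] states that a finite martingale starting at zero, with increments $d_t$ and terminal value $Z$, satisfies
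$$\lambda\Pr\Big[\Big(\sum_td_t^2\Big)^{1/2}>\lambda\Big]\le3\,\mathbb E|Z|\qquad\text{for all }\lambda>0 .$$
Here $(\sum_td_t^2)^{1/2}\ge m\sqrt T/2$ always. Thus $\mathbb E|Z|\ge m\sqrt T/6$.

The terms $x_t\xi_t$ of unforced slots have mean zero, so (11) gives
$$\mathbb ER_T\ge\frac12\mathbb E|Z|-\mathbb EF\ge\frac{m\sqrt T}{12}-2-2Tm^p\ge\frac{m\sqrt T}{24}-2 .$$
The last inequality uses $m^{p-1}\le T^{-1/2}/48$. Finally, $m\sqrt T=T^{\theta(p)}/48$. Some realization of the instance attains at least the expected regret. ∎

**Corollary 5.** *Let $R^*(T,W)$ be the minimax regret on exact instances, either for the weighted cache of Theorem 4 or for any fixed number $|\mathcal V|\ge2$ of experts. As $W\to\infty$,*
$$\ln\ln\sup_TR^*(T,W)=W\ln\tfrac32+O(\ln W).$$
*If $T\to\infty$ and $W=(c+o(1))\ln\ln T$ for a constant $c>0$, then $\max\{1,R^*(T,W)\}=T^{\vartheta(c)+o(1)}$, where*
$$\vartheta(c)=\begin{cases}0,& c\le1/\ln(3/2),\\[2pt] \dfrac{3-2e^{1/c}}{4-2e^{1/c}},& c>1/\ln(3/2).\end{cases}$$

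*Proof.* Theorem 4 extends to more experts by duplicating an action.

For the first statement, the upper bound follows from Theorem 3 with $p=2$ and from (8). For the lower bound, take $p=2+1/W$ and the largest $T$ allowed by Theorem 4. Then $\theta(p)=1/(2W+2)$ and $(1+1/p)^W\ge\frac56(3/2)^W$. Hence $\ln R^*=\Omega((3/2)^W/W)$.

For the second statement, let $p_c=\max\{2,1/(e^{1/c}-1)\}$, so that $\theta(p_c)=\vartheta(c)$. For fixed $p$,
$$(1+1/p)^W=(\ln T)^{c\ln(1+1/p)+o(1)} .$$
If $p>p_c$, then (8) gives $K=T^{o(1)}$, and Theorem 3 gives the upper exponent $\theta(p)$. If $2<p<p_c$, then Theorem 4 applies for large $T$ and gives the lower exponent $\theta(p)$. Let $p\to p_c$. When $p_c=2$, the lower bound is trivial. ∎

**Discussion.** With next-slot predictions, time-varying weights leave the guarantee of [1] unchanged. With unknown timing, they change the problem substantially. For a fixed network with unit weights, the regret on exact instances is $T^{o(1)}$ whenever $W=o(\log T)$. With varying weights, it is $T^{1/2-o(1)}$ as soon as $W/\log\log T\to\infty$. This holds even if every recommendation is correct and only two are ever outstanding.

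## VI. Conclusions

Recommendations need no exact time stamps to give horizon-independent regret. For hit maximization, the cost of unknown order is governed by the ratio of the window to the reachable storage, and its exponential rate is now known for every bipartite network. For general utilities, the cost is doubly exponential, with a sharp transition at $W\sim\log_{3/2}\log T$.

Three gaps remain. Theorems 1 and 2 differ by a factor $O(1+W/\kappa)$ and, in networks, by the use of $H$ in place of $\kappa$. Algorithm UEW enumerates its actions, so it is not efficient for large weighted networks. Finally, our error counts treat a slightly mispredicted weight as a wrong recommendation.
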